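# Tight Complexity Bounds for Network Routing under Active Congestion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimitrov, Epelman and Sharma modeled routing under Random Early Detection (RED) as a multi-commodity flow problem with nonlinear gains, and proved the problem $\mathcal{NP}$-hard. We strengthen their theorem for networks whose arcs share one fixed RED gain function, with rational threshold $\beta$ and capacity $u$. For $0<\beta\le u$, the decision problem is complete for the existential theory of the reals. For $0<\beta<u$, this holds already for two commodities of equal weight, and that case has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. For all $0\le\beta\le u$, when the number of commodities is unrestricted, the best approximation ratio achievable in polynomial time on $n$-node networks is $2^{\Theta(n)}$ unless $\mathcal P=\mathcal{NP}$.

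## 1 Introduction

This paper is about the cost of computing routing policies for networks in which congested arcs discard flow. An arc discards the same fraction of every commodity it carries, so the route chosen for one commodity affects how much of the others survives. Dimitrov, Epelman and Sharma [2] formulated this as the Multi-Commodity Network Flow problem with Nonlinear Gains (MCFPNG). They proved it $\mathcal{NP}$-hard and proposed the search for an approximation algorithm as future work.

The rest of this section describes the gain functions, our results and earlier work. Section 2 states the model. Section 3 treats exact optimization, Section 4 gives upper and lower bounds for approximation, and Section 5 lists the cases left open.

### 1.1 Gain Functions

A RED router [5] has a threshold $\beta$ and a capacity $u>0$, with $0\le\beta\le u$. In the model of [2], an arc with total load $t$ transmits the fraction
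$$f(t)=\begin{cases}1&t\le\beta,\\[2pt] \dfrac{u}{u-\beta+t}&t>\beta\end{cases}\tag{1}$$
of each commodity. The total output $h(t)=tf(t)$ is concave, nondecreasing and at most $u$. The hardness proof in [2] uses $\beta=u=1$, and the experiments there use $\beta=0$, $u=1$. Throughout this paper, $\beta$ and $u$ are fixed rationals, the same on every arc.

### 1.2 Results

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains $\mathcal{NP}$.

Theorem 1 shows that MCFPNG is $\exists\mathbb R$-complete whenever $\beta>0$. It is therefore not in $\mathcal{NP}$ unless $\mathcal{NP}=\exists\mathbb R$. For $0<\beta<u$, two commodities of equal weight suffice. This two-commodity case is also hard to approximate within some constant factor, and its optimal flows can have exponential algebraic degree.

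Theorem 10 shows, for every $0\le\beta\le u$, that the approximation threshold is $2^{\Theta(n)}$. Its lower bound uses $\Theta(n)$ commodities, and holds even when they have equal weights and supplies.

### 1.3 Previous Research

With one commodity the problem is convex. Shigeno [9] studied this case, and Végh [10] gave a combinatorial algorithm for general increasing concave gains whose running time is polynomial in the input size and the logarithm of the inverse accuracy.

The closest work to ours is Theorem 1 of [2]. Its reduction from Set Cover uses one commodity per element, and produces the optimal value $1/(1+c)$, where $c$ is the minimum size of a cover. Together with the hardness of Set Cover [4], this excludes approximation within a logarithmic factor. We know of no stronger earlier bound for MCFPNG. Liu [7] studied the related problem in which each commodity follows a single path.

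Our proofs borrow several ideas. Encoding linear equations by saturated arcs shared between two commodities is due to Itai [6], and Ding, Kyng and Zhang [3] analyzed how errors propagate in such encodings. Obtaining squares from reciprocals follows Abrahamsen, Adamaszek and Miltzow [1]. In Section 4, the use of element commodities to interfere with one valuable commodity comes from [2].

## 2 The Multi-Commodity Network Flow Problem with Nonlinear Gains

An instance consists of a simple directed graph $G=(N,A)$ with $n$ nodes, and $K$ commodities. Commodity $k$ has an origin $o^k$, a destination $d^k\ne o^k$, a rational supply $s^k>0$ and a rational weight $c^k\ge0$. As in [2], different commodities have different origin-destination pairs, so $K\le n^2$.

Let $x_i^k$ be the amount of commodity $k$ at node $i$, and let $\alpha_{ij}^k$ be the fraction of it sent on arc $(i,j)$. The problem is
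$$\max_{\alpha,x\ge0}\ \sum_k c^kx^k_{d^k}$$
subject to, for every $k$,
$$x^k_{o^k}=s^k,\tag{2}$$
$$\sum_{j:(i,j)\in A}\alpha^k_{ij}=1\quad(i\ne d^k),\qquad \sum_{j:(d^k,j)\in A}\alpha^k_{d^kj}=0,\tag{3}$$
$$x^k_j=\sum_{i:(i,j)\in A}\alpha^k_{ij}x^k_i\,f\Big(\sum_l\alpha^l_{ij}x^l_i\Big)\quad(j\ne o^k).\tag{4}$$
In [2], constraint (4) is printed with the range $j\ne d^k$, which would leave the objective unconstrained. We use the intended range $j\neq o^k$.

A *policy* is a nonnegative $\alpha$ satisfying (3), and we assume that one exists. The right side of (4) is continuous in $x$ and lies in $[0,nu]$. By Brouwer's theorem, every policy therefore extends to a feasible solution. The feasible set is compact, so the optimum is attained.

The *decision problem* asks whether the optimum is at least a given rational number. Scaling $\beta$, $u$ and all supplies by a common factor scales all flows by that factor, so we may normalize either $u$ or a positive $\beta$ to 1.

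## 3 Exact Complexity of MCFPNG

The goal of this section is the following theorem.

**Theorem 1.** *Fix rationals $0<\beta\le u$. The decision problem for MCFPNG with gain function (1) is $\exists\mathbb R$-complete. If $\beta<u$, the following hold for instances with two commodities and $c^1=c^2=1$.*

*(a) The decision problem is $\exists\mathbb R$-complete.*

*(b) For some $\varepsilon_0>0$, approximating the optimal value within a factor $1+\varepsilon_0$ is $\mathcal{NP}$-hard.*

*(c) For every $j\geq 1$ there is an instance with $O(j)$ nodes in which every optimal solution has a coordinate $x_i^1$ of algebraic degree $2^j$.*

Membership in $\exists\mathbb R$ is immediate. Introduce a variable $\phi$ for the gain of each arc. If the arc has load $t$, require that either $t\le\beta$ and $\phi=1$, or $t>\beta$ and $\phi(u-\beta+t)=u$. All constraints are then polynomial.

For hardness we use two known problems.

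**Definition 2.** ETR-INV *asks whether a set of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.*

ETR-INV is $\exists\mathbb R$-complete [1, Theorem 7].

**Definition 3.** *An instance of* Gap Matching *has $3q$ elements and three-element sets $S_1,\dots,S_J$. Each element lies in at least one and at most $B$ sets. In a yes-instance, some $q$ sets are pairwise disjoint. In a no-instance, every family of pairwise disjoint sets has at most $(1-\varepsilon)q$ members.*

By Petrank's theorem on bounded three-dimensional matching [8], there are constants $B$ and $\varepsilon\in(0,1)$ for which distinguishing the two cases is $\mathcal{NP}$-hard. We fix these constants. Note that $q\le J\le Bq$.

### 3.1 Systems of Constraints

Normalize $\beta=1$, so that $u\ge1$. For $z\in[0,1]$, an arc that receives $z$ units of one commodity and $2(1-z)$ units of another emits $\mu(z)$ and $2\nu(z)$ units, where
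$$\mu(z)=\frac{uz}{u+1-z},\qquad \nu(z)=\frac{u(1-z)}{u+1-z}.$$
Both functions take values in $[0,1]$, the function $\mu$ is strictly convex, and
$$u\mu(z)+(u+1)\nu(z)=u.\tag{5}$$

A *system* has variables ranging over $[0,1]$. A *literal* is a variable $z$ or its complement $1-z$. There are two kinds of constraints:

- *equations* $\lambda_1+\dots+\lambda_m=b$, where the $\lambda_i$ are literals, possibly repeated, and $b\in\{0,\dots,m\}$;
- *curve constraints* $p=\mu(z)$, where $p$ and $z$ are variables.

Any satisfiable rational linear equation can be put in the first form by clearing denominators and writing $-z=(1-z)-1$. The *violation* of an assignment is the sum, over all constraints, of the absolute difference between the two sides.

A family of systems is *bounded* if the length of each equation and the number of occurrences of each variable are bounded by a constant. Here and below, constants may depend on $u$.

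**Proposition 4.** *Solvability is $\exists\mathbb R$-hard for a bounded family of systems.*

*Proof.* We have $u+\mu(z)=u(u+1)/(u+1-z)$. Put $a=u+\frac12$ and $\sigma=z-\frac12$. The identity
$$\frac1{a-\sigma}+\frac1{a+\sigma}=\frac2{a-\sigma^2/a}$$
shows that
$$\mu(z)+\mu(1-z)=2\mu(z')\quad\Longleftrightarrow\quad z'=\tfrac12+\tfrac1a\big(z-\tfrac12\big)^2.\tag{6}$$
This value of $z'$ lies in $[0,1]$ for every $z\in[0,1]$. So the relation on the right can be imposed with a constant number of new variables and constraints.

Given an instance of ETR-INV, write each variable as $X=\frac12+\frac32z_X$. Its linear constraints become equations. (If one of them is unsatisfiable by itself, output a fixed unsolvable system.) For a constraint $XY=1$, introduce $z_\pm=\frac12+(X\pm Y)/8\in[0,1]$, and obtain $z'_\pm$ from $z_\pm$ by (6). Then $z'_+-z'_-=XY/(16a)$, so the constraint becomes $z'_+-z'_-=1/(16a)$.

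Finally, replace each variable by a chain of equal copies, one for each occurrence. □

The network will need its supplies to be used up exactly. We therefore pad the system so that the total loss is the same in all solutions. Call a system *prepared* if it has the following properties.

**(P1)** Each curve constraint $p=\mu(z)$ has a companion variable $\bar p$ and the equation $up+(u+1)\bar p=u$.

**(P2)** The curve constraints are partitioned into blocks of size $M$. Each block has the two equations $\sum z=a_1$ and $\sum p=a_2$, summed over its curve constraints. The integers $M,a_1,a_2$ are constants for which a block on distinct variables is solvable.

**(P3)** Every equation has $0<b<m$, and the equations come in complementary pairs $\sum\lambda_i=b$ and $\sum(1-\lambda_i)=m-b$. Thus each variable $z_v$ and its complement occur equally often in the equations, say $\rho_v$ times each. We require $\rho_v$ to be at least 2, and at least eight times the number of curve constraints in which $z_v$ serves as $z$, $p$ or $\bar p$.

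**Proposition 5.** *Systems from a bounded family can be converted in polynomial time into prepared systems from a bounded family, with a constant-factor increase in size. Every solution extends to the prepared system. Restricting an assignment to the original system does not increase its violation.*

*Proof.* The map $(s,t)\mapsto(s+t,\mu(s)+\mu(t))$ has nonzero Jacobian when $s\ne t$, so the image of $[0,1]^2$ contains a disc. For a large integer $M'$, the disc scaled by $M'$ contains a square $[a_1-1,a_1]\times[a_2-1,a_2]$ with integer corners. Hence for every $z\in[0,1]$ there are $s,t\in[0,1]$ with
$$z+M's+M't=a_1,\qquad \mu(z)+M'\mu(s)+M'\mu(t)=a_2.$$
Place each original curve constraint in a block with $2M'$ curve constraints on fresh variables, and add the equations of (P2). Every solution extends, by setting $M'$ of the new arguments to $s$ and $M'$ to $t$. Next add the variables and equations of (P1), which are satisfied by $\bar p=\nu(z)$.

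For (P3), add $z+(1-z)$ to the left side and 1 to the right side of each equation, where $z$ is one of its variables. Then add enough copies of the equations $z_v+(1-z_v)=1$, and add the complement of every equation. The violation of each original constraint is unchanged. □

The equations in (P1) and (P2) determine the two sums
$$L_1=\sum(z-p),\qquad L_2=\sum2(1-z-\bar p),\tag{7}$$
taken over all curve constraints. We write $L_1,L_2$ for the rational numbers so determined. They are nonnegative, because a block is solvable, $\mu(z)\le z$ and $\nu(z)\le1-z$. For an arbitrary assignment, the sums in (7) differ from $L_1,L_2$ by at most a constant times the total violation of the equations.

### 3.2 The Network

In Sections 3.2–3.4 we assume $u>1$. Fix a prepared system from a bounded family.

A *wire* is a directed path of $\ell\ge2$ arcs whose interior nodes have no other arcs. The constant $\ell$ is chosen in Proposition 9. A wire with load at most 1 loses nothing. All connections below are wires unless stated otherwise, and $k$ ranges over $\{1,2\}$.

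**Rings.** Variable $z_v$ has $2\rho_v$ node-disjoint *ring wires* $w_1,\dots,w_{2\rho_v}$, indexed cyclically. The label $\lambda^1_{w_i}$ is $z_v$ for odd $i$ and $1-z_v$ for even $i$. We put $\lambda^2_w=1-\lambda^1_w$.

**Feeders.** Each pair $\{w_{2i-1},w_{2i}\}$ has a 1-feeder, and each pair $\{w_{2i},w_{2i+1}\}$ has a 2-feeder. A $k$-feeder is a node with one wire from $o^k$ and a wire to the tail of each of its two ring wires.

**Outlets.** Each ring wire $w$ has a $k$-outlet for each $k$. This is a new wire with label $\lambda_w^k$. The head of $w$ is connected to the tail of the outlet.

**Collectors.** Each equation $\sum\lambda_i=b$ has a $k$-collector for each $k$. This is a node with $b$ wires to $d^k$. For each $k$, match the $k$-outlets bijectively to the occurrences of their labels in the equations, using (P3). Connect the head of each outlet to the corresponding $k$-collector.

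Two further components give access to the values of the literals.

**Taps.** To build a *$k$-tap of value $\lambda$*, choose a $(3-k)$-outlet with label $1-\lambda$ that has not been chosen before. Add a wire from $o^k$ to its tail. Add also a wire leaving its head, called the *exit* of the tap.

**Checkers.** A *$k$-checker of demand $\lambda$* is a node that receives the exit of a $k$-tap of value $1-\lambda$ and has one wire to $d^k$.

The curve constraints are represented as follows.

**Mixers.** Each curve constraint $p=\mu(z)$ has a single arc, its *mixer*. The tail of the mixer receives the exits of one 1-tap of value $z$ and two 2-taps of value $1-z$. Its head has wires to one 1-checker of demand $p$ and two 2-checkers of demand $\bar p$.

By (P3), there are enough outlets for all the taps. The graph built so far is acyclic. So that (3) can be satisfied, join each destination to a new node of its own by one arc in each direction. Commodity $k$ stops at $d^k$, and any other commodity that arrives there is never delivered.

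Wires ending at a destination are called *sink wires*. Let $T_k$ be the number ending at $d^k$, and put
$$s^k=T_k+L_k,\qquad c^k=1,\qquad T=T_1+T_2.$$
The size of the network is linear in that of the system.

**Proposition 6.** *If the system has a solution, the instance has a feasible solution of value $T$.*

*Proof.* Send one unit of commodity $k$ to each $k$-feeder. Send $\lambda_w^k$ units of it through each ring wire $w$, and on through the $k$-outlet of $w$ to its collector. Each collector puts one unit on each of its sink wires.

Send $\lambda$ units of commodity $k$ through each $k$-tap of value $\lambda$. Each mixer then receives $(z,2(1-z))$ and emits $(p,2\bar p)$, which brings each of its checkers to one unit.

Every wire has load at most 1, so only the mixers lose flow. By (7), they lose $L_k$ units of commodity $k$. The amount leaving $o^k$ is therefore $T_k+L_k=s^k$. Take $\alpha$ to be the proportions of this flow, chosen arbitrarily where a commodity is absent. □

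### 3.3 Properties of Feasible Solutions

The converse is harder, because an overloaded wire emits more than one unit. We show that the total excess is at most a small multiple of the total loss on wires, and that this loss is in turn controlled by the excess and by the shortfall in the objective.

Fix a feasible solution of value $T-\Delta$. Write $a^+=\max\{a,0\}$. The *overflow* of a wire is $(\text{its total output}-1)^+$. Let $\Omega$ be the sum of all overflows, let $\Lambda$ be the total flow lost on wires, and put
$$E=\Delta^++\Omega.$$

For families $(a_i)$ and $(b_i)$ indexed by components of one type, write $a_i\lesssim b_i$ if $\sum_i(a_i-b_i)^+=O(E)$. Write $a_i\approx b_i$ if this holds in both directions. The implied constants depend on $u$ and on the bounds for the family of systems. *They do not depend on $\ell$ or on the size of the system.*

Each relation below is used a bounded number of times per component, so relations can be added and chained. We also use the following rule:
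$$a_i\lesssim b_i\ \text{ and }\ \sum_ib_i\le\sum_ia_i+O(E)\quad\Longrightarrow\quad a_i\approx b_i.\tag{8}$$

Let $r_w^k$ be the amount of commodity $k$ leaving ring wire $w$. Let $y_w^k$ be the amount of commodity $k$ that reaches a collector from the $k$-outlet of $w$. Assign to $z_v$ the value $\min\{1,r^1_{w_1}\}$, where $w_1$ is its first ring wire, and evaluate all literals at this assignment.

**Proposition 7.** *The following hold.*

*(i) $r_w^k\approx y_w^k\approx\lambda_w^k$, and $\sum_i\lambda_i\approx b$ for the equations of the system.*

*(ii) The exit of a $k$-tap of value $\lambda$ carries $\lesssim\lambda$ units of commodity $k$ and $\approx0$ units of commodity $3-k$.*

*(iii) A $k$-checker of demand $\lambda$ receives $\gtrsim\lambda$ units of commodity $k$ from its mixer.*

*Proof.* The total output of every wire is $\lesssim1$. The $T$ sink wires deliver $T-\Delta$ units to their correct destinations. By (8), each sink wire into $d^k$ therefore delivers $\approx1$ unit of commodity $k$.

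Fix $k$. Commodity $k$ can enter a ring wire only through its $k$-feeder. It can enter a $k$-outlet only from the corresponding ring wire, since no arc enters an origin. Hence
$$r_w^k+r_{w'}^k\lesssim1,\qquad y_w^k\le r_w^k,\qquad \sum_{w\in C}y_w^k\gtrsim b.\tag{9}$$
Here $\{w,w'\}$ ranges over the pairs of the $k$-feeders. The set $C$ ranges over the sets of ring wires whose $k$-outlets lead to one collector, and $b$ is the right side of its equation.

There are $R=\sum_v\rho_v$ feeders for commodity $k$. The equations contain $2R$ literals and come in complementary pairs, so their right sides also sum to $R$. Summing (9) gives
$$R-O(E)\le\sum_wy_w^k\le\sum_wr_w^k\le R+O(E).$$
By (8), all three relations in (9) hold with $\approx$.

Next, $r_w^1+r_w^2\lesssim1$ on each of the $2R$ ring wires, and these amounts sum to at least $2R-O(E)$. Thus $r_w^1+r_w^2\approx1$. Combining this with the feeder relations shows that $r^1_{w_i}+r^1_{w_{i+1}}\approx1$ for all consecutive ring wires. Rings have bounded length, so $r_w^k\approx\lambda_w^k$. The collector relations now give (i).

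For (ii), let the tap use the $k'$-outlet of $w$, where $k'=3-k$. The amount of commodity $k'$ in the exit is at most $r_w^{k'}-y_w^{k'}\approx0$. The total output of the outlet is $\lesssim1$, of which at least $y_w^{k'}\approx1-\lambda$ goes to the collector. This leaves $\lesssim\lambda$ for the exit.

For (iii), the checker delivers $\approx1$ unit of commodity $k$, and by (ii) its tap provides $\lesssim1-\lambda$. □

**Proposition 8.** *The violation of the assignment is $O(E)$. The total loss on the mixers differs from $L_1+L_2$ by $O(E)$.*

*Proof.* Let a mixer receive $(\xi_1,\xi_2)$ and emit $(\eta_1,\eta_2)$. By Proposition 7,
$$\xi_1\lesssim z,\qquad \xi_2\lesssim2(1-z),\qquad \eta_1\gtrsim p,\qquad\eta_2\gtrsim2\bar p.\tag{10}$$
Together with the equation in (P1), this gives $u\eta_1+\frac{u+1}2\eta_2\gtrsim u$. On the other hand, $f(t)\le u/(u-1+t)$ for all $t\ge0$, so
$$u\eta_1+\frac{u+1}2\eta_2\le u-\frac{u(u-1)}{u-1+\xi_1+\xi_2}\Big(1-\xi_1-\frac{\xi_2}2\Big).$$
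Whenever the last bracket is positive, we have $\xi_1+\xi_2<2$, and the coefficient of the bracket is at least $u(u-1)/(u+1)>0$. Therefore $\xi_1+\xi_2/2\gtrsim1$. By (10), it follows that $\xi_1\approx z$ and $\xi_2\approx2(1-z)$.

The map $(\xi_1,\xi_2)\mapsto f(\xi_1+\xi_2)(\xi_1,\xi_2)$ is Lipschitz on the nonnegative quadrant, because $f\le1$ and $t|f'(t)|\le1$ for $t\neq1$. Hence $\eta_1\approx\mu(z)$ and $\eta_2\approx2\nu(z)$. Now (10) gives $\mu(z)\gtrsim p$ and $\nu(z)\gtrsim\bar p$. By (5) and (P1),
$$u\big(\mu(z)-p\big)+(u+1)\big(\nu(z)-\bar p\big)\approx0,$$
so $p\approx\mu(z)$ and $\bar p\approx\nu(z)$. With Proposition 7(i), this bounds the violation.

The loss on the mixer is $\xi_1+\xi_2-\eta_1-\eta_2\approx(z-p)+2(1-z-\bar p)$. Summing and using (7) proves the second claim. □

**Proposition 9.** *For a suitable constant $\ell$, every feasible solution satisfies $E\le2\Delta^+$. In particular, it yields an assignment of violation $O(\Delta^+)$.*

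*Proof.* The total supply is at least the amount delivered plus the losses on wires and mixers. By Proposition 8,
$$T+L_1+L_2\ge(T-\Delta)+\Lambda+L_1+L_2-O(E).$$
Thus $\Lambda\le C_0E$, for a constant $C_0\ge1$ that does not depend on $\ell$.

Put $\gamma=(u-1)/u<1$, and choose $\ell\ge2$ with $\gamma^\ell\le1/(4C_0)$. For $t\ge1$,
$$0\le h(t)-1=\frac{(u-1)(t-1)}{u-1+t}\le\gamma(t-1).$$
Consider a wire with input $t>1$, overflow $\omega$ and loss $\delta$, so that $t-1=\omega+\delta$. Applying the last inequality $\ell$ times gives $\omega\le\gamma^\ell(\omega+\delta)$, and hence $\omega\le2\gamma^\ell\delta$. Summing over the wires,
$$\Omega\le2\gamma^\ell\Lambda\le E/2=(\Delta^++\Omega)/2.$$
So $\Omega\le\Delta^+$. □

### 3.4 Completing the Reductions

By Propositions 6 and 9, the optimum is at least $T$ if and only if the system is solvable. With Propositions 4 and 5, this proves Theorem 1(a).

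For part (b), take an instance of Gap Matching. Form the bounded system
$$z_j=\mu(z_j)\quad(j=1,\dots,J),\qquad \sum_{j:\,e\in S_j}z_j=1\quad\text{for each element }e.$$
Since $\mu(0)=0$ and $\mu(1)=1$, a yes-instance gives a solvable system.

Suppose that an assignment has violation $V$. We have
$$z-\mu(z)=\frac{z(1-z)}{u+1-z}\ge\frac{\min\{z,1-z\}}{2(u+1)},$$
so rounding to the nearest 0–1 vector changes the variables by $O(V)$ in total. The sets selected by the rounded vector cover all but $O(V)$ elements exactly once. Discard every selected set that contains an exceptional element. At least $q-O(V)$ pairwise disjoint sets remain.

In a no-instance, $V$ is therefore at least a constant multiple of $q$. Since $T=O(q)$, Propositions 5 and 9 show that $\Delta$ is at least a constant multiple of $T$. This proves (b).

For part (c), impose $X_j=\frac12$ and $X_{i+1}=X_i^2$ for $0\le i<j$, on variables in $[0,1]$. Each square is expressed by (6) with $z=(1+X_i)/2$. This system is solvable, and it forces $X_0=2^{-1/2^j}$, which has degree $2^j$ by Eisenstein's criterion. Every optimal solution has $E=0$. The amount of commodity 1 at the head of the first ring wire of $X_0$ is then exactly $X_0$. This proves (c).

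### 3.5 The Case $\beta=u$

It remains to treat $\beta=u=1$, the gain function of the reduction in [2]. Here $\mu(z)=z/(2-z)$, and no wire can overflow.

Keep the rings, feeders, outlets and collectors, with $\ell=2$, and define taps and checkers as before. For $k=1,2$, let $s^k$ be the number of wires leaving $o^k$. Add a third destination $d^3$ with its own two-cycle. Wires into $d^3$ are not counted in $T$. The mixers use one new component.

**Jammers.** A *jammer of value $\lambda$* is a new commodity with supply 1, weight 0 and destination $d^3$. Its origin is a new node with two outgoing wires. One is its *exit*. The other leads to the tail of a previously unchosen outlet with label $\lambda$, and the head of that outlet gets a wire to $d^3$.

Each curve constraint now has two mixers.

- The first receives the exits of a 1-tap of value $z$ and two jammers of value $1-z$. It feeds a 1-checker of demand $p$.
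- The second receives the exits of two 1-taps of value $1-z$ and a jammer of value $z$. It feeds a 1-checker of demand $1-p$.

The head of each mixer also has a wire to $d^3$. This uses eight outlets per curve constraint, as (P3) allows.

Suppose the system has a solution. Route commodities 1 and 2 as in Proposition 6. Put any surplus supply on a wire to a feeder, which still emits exactly one unit. A jammer of value $\lambda$ sends $\lambda$ through its exit and $1-\lambda$ through its outlet, and all its surviving flow goes on to $d^3$. Both mixers have load $2-z$, and they emit $p$ and $1-p$ units of commodity 1. The value is $T$.

Conversely, suppose the value is at least $T$, so that $E=0$. The proof of Proposition 7 uses neither $u>1$ nor the supplies, and jammers add no flow of commodities 1 and 2. Its conclusions therefore hold exactly.

A jammer of value $\lambda$ sends at least $\lambda$ through its exit. This is trivial if $\lambda=0$. If $\lambda>0$, its outlet transmits $\lambda$ units of commodity 1 or 2 without loss, so the outlet has load at most 1. Then at most $1-\lambda$ units of the jammer enter it.

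The first mixer thus receives at most $z$ units of commodity 1 and at least $2(1-z)$ units of other flow. The function $\xi f(\xi+\zeta)$ is nondecreasing in $\xi$ and nonincreasing in $\zeta$, so Proposition 7(iii) gives $p\le\mu(z)$. In the same way, the second mixer gives $1-p\le1-\mu(z)$. The system is therefore solvable, and the proof of Theorem 1 is complete.

## 4 Approximability of MCFPNG

We now allow any number of commodities, and we include the case $\beta=0$.

**Theorem 10.** *Fix rationals $0\le\beta\le u$ with $u>0$, and use gain function (1).*

*(a) There is a constant $\kappa>0$ such that approximating the optimal value within a factor $2^{\kappa n}$ is $\mathcal{NP}$-hard. This holds for instances with $O(n)$ arcs and equal supplies, under either one of the following restrictions:*

- *the network is acyclic, all commodities have the same destination, and all weights are 0 or 1;*
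- *all weights equal 1.*

*(b) A polynomial-time algorithm finds a policy such that every feasible solution with this policy is within a factor $2n^33^n$ of optimal.*

Normalize $u=1$. Then $1/f(t)=\max\{1,1-\beta+t\}$, which gives
$$f(t+\delta)\ge\frac{f(t)}{1+\delta}\qquad(t,\delta\ge0).\tag{11}$$

### 4.1 The Lower Bound

Given an instance of Gap Matching, put $R=3J$ and build a network with three parts.

**Chain.** This is a path $o,v_1,v'_1,v_2,v'_2,\dots,v_J,v'_J,d$.

**Elements.** Each element $e$ is a node, with an arc $(e,v_j)$ whenever $e\in S_j$.

**Drain.** This is a path $g_1,\dots,g_R,d$, with an arc $(v'_j,g_1)$ for every $j$.

Commodity 0 starts at $o$ and has weight 1. Each node $e$, $v_j$ and $g_i$ is the origin of a *background commodity* of weight 0. All supplies equal 2, and all destinations are $d$. The network is acyclic and has $O(q)$ nodes and arcs.

Put $\eta=h(2)\in[2/3,1]$, and define
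$$\varphi(y)=\ln(3-\beta+\eta y),\qquad \Phi=(J-q)\varphi(0)+q\varphi(3)\le J\ln6.$$

**Proposition 11.** *In a yes-instance, the optimum is at least $\frac23e^{-\Phi-4}$.*

*Proof.* Send each element commodity to the node $v_j$ of its set in a perfect matching. Keep commodity 0 on the chain, and at each $v'_j$ send all background flow to $g_1$.

Let $\xi_j$ be the amount of commodity 0 at $v_j$, so that $\xi_1=\eta$. Arc $(v_j,v'_j)$ has load $2+\eta y_j+\xi_j$, where $y_j=3$ for the $q$ chosen sets and $y_j=0$ for the others. Its gain is at most $1/2$, so $\sum_j\xi_j\le2$. By (11), its gain is at least $e^{-\varphi(y_j)}/(1+\xi_j)$, and the next arc of the chain has gain at least $1/(1+\xi_j)$. The amount delivered is at least
$$\eta\, e^{-\Phi}\prod_j(1+\xi_j)^{-2}\ge\tfrac23e^{-\Phi-4}.\qquad\square$$

**Proposition 12.** *In a no-instance, the optimum is at most $2e^{-\Phi-\varepsilon q/108}$.*

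*Proof.* Fix a feasible solution. Let $y_j\in[0,3]$ be the sum, over $e\in S_j$, of the fraction of commodity $e$ sent on $(e,v_j)$. Then $\sum_jy_j=3q$.

Concavity gives $h(2\theta)\ge\theta\eta$ for $\theta\in[0,1]$. Since $(v_j,v'_j)$ is the only arc leaving $v_j$, its load is at least $2+\eta y_j$. Its gain is therefore at most $e^{-\varphi(y_j)}$.

On $[0,3]$ we have $\varphi''\le-1/81$, and so
$$\varphi(y)\ge\Big(1-\frac y3\Big)\varphi(0)+\frac y3\varphi(3)+\frac{y(3-y)}{162}.$$
If $y_j>5/2$, each element of $S_j$ sends more than half of its supply toward $v_j$. Such sets are pairwise disjoint, so there are at most $(1-\varepsilon)q$ of them. The remaining $y_j$ sum to at least $3\varepsilon q$, and each has $3-y_j\ge1/2$. Hence
$$\sum_j\varphi(y_j)\ge\Phi+\varepsilon q/108.$$

At most one unit of commodity 0 reaches $v_1$. Thus at most $e^{-\Phi-\varepsilon q/108}$ units reach $d$ along the chain.

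Each arc of the drain has load at least 2, and so has gain at most $1/2$. The amount of commodity 0 reaching $d$ through the drain is at most
$$2^{-R}\le(3/4)^Je^{-\Phi}\le e^{-\Phi-\varepsilon q/108}.\qquad\square$$

The two bounds differ by a factor $e^{\varepsilon q/108}/(3e^4)$, and $n=O(q)$. Instances with bounded $q$ can be solved directly. This proves Theorem 10(a) under the first restriction.

For the second restriction, replace the arc $(g_R,d)$ by $(g_R,g_1)$, and add the arc $(d,g_1)$. The drain is now a cycle with no exit. Give the commodity that starts at $g_i$ the destination $g_{i-1}$, with indices taken cyclically. Give the other background commodities the destination $g_R$, and set all weights to 1.

The analysis of commodity 0 along the chain is unchanged. Each background commodity must cross $R-1$ arcs of the cycle, each of gain at most $1/2$. Together they deliver at most
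$$4n\,2^{-R}\le4n(3/4)^Je^{-\Phi},$$
which is at most $e^{-\Phi-\varepsilon q/108}$ for large $q$. Both propositions therefore remain valid for large $q$, and part (a) follows.

### 4.2 An Approximation Algorithm

Let $\sigma_v$ be the total supply originating at node $v$. Put $\theta_v=f(\sigma_v)$ if $v$ has exactly one outgoing arc, and $\theta_v=1$ otherwise. In every feasible solution, each arc leaving $v$ has gain at most $\theta_v$.

Fix a commodity $k$, and abbreviate $o=o^k$ and $d=d^k$. Let $\pi_v$ be the maximum, over paths from $v$ to $d$, of the product of $\theta_i$ over the nodes $i\ne d$ of the path. Thus $\pi_d=1$, and we put $\pi_v=0$ if there is no such path. These numbers are found by a shortest path computation. They satisfy $\pi_i\ge\theta_i\pi_j$ for every arc $(i,j)$. Define
$$U_k=\begin{cases}s^k\pi_o&\text{if $o$ has exactly one outgoing arc,}\\ \min\{s^k,n\}\,\pi_o&\text{otherwise.}\end{cases}$$

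**Proposition 13.** *Every feasible solution satisfies $x^k_{d}\le U_k$.*

*Proof.* Let $y_{ij}$ be the amount of commodity $k$ emitted by arc $(i,j)$. Then $\pi_jy_{ij}\le\pi_i\alpha^k_{ij}x_i^k$. Multiply (4) by $\pi_j$, sum over $j\ne o$, and use (3):
$$\sum_{j\ne o}\pi_jx_j^k\le\sum_{j:(o,j)\in A}\pi_jy_{oj}+\sum_{i\ne o,d}\pi_ix_i^k.$$
Hence $x_d^k\le\sum_j\pi_jy_{oj}\le s^k\pi_o$. If $o$ has several outgoing arcs, then also $\pi_j\le\pi_o$ and $y_{oj}\le1$ for each of them, which gives $x_d^k\le n\pi_o$. □

The algorithm chooses $k$ to maximize $c^kU_k$. If this maximum is zero, every policy is optimal. Otherwise it takes a simple path $P$ attaining $\pi_o$ and routes commodity $k$ along $P$.

At each node with an outgoing arc, it also selects one such arc, avoiding $P$ whenever the node has more than one. All other flow to be forwarded from the node is sent on the selected arc.

**Proposition 14.** *Every feasible solution with this policy satisfies $x_d^k\ge U_k/(2n3^n)$.*

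*Proof.* The policy uses at most $2n$ arcs. Let $\delta_v$ be the number of them entering $v$. At most $\delta_v$ units arrive at $v$, and the inequality of arithmetic and geometric means gives $\prod_v(1+\delta_v)\le3^n$.

Consider the arc of $P$ leaving a node $v$. There are three cases.

**Case 1: $v$ has one outgoing arc.** The load is at most $\sigma_v+\delta_v$. By (11), the gain is at least $\theta_v/(1+\delta_v)$.

**Case 2: $v\ne o$ has several outgoing arcs.** The arc carries only commodity $k$, so its load is at most $\delta_v$. The gain is again at least $\theta_v/(1+\delta_v)$.

**Case 3: $v=o$ has several outgoing arcs.** The arc carries exactly $s^k$ units. It emits at least $s^k/(1+s^k)\ge\min\{s^k,n\}/(2n)$.

Multiplying along $P$ proves the claim. □

By Proposition 13, the optimum is at most $Kc^kU_k\le n^2c^kU_k$. With Proposition 14, this proves Theorem 10(b).

## 5 Conclusion and Future Work

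For a fixed RED gain function shared by all arcs, we have shown that MCFPNG is $\exists\mathbb R$-complete when $\beta>0$, and that two commodities suffice when $0<\beta<u$. For every such function, including those with $\beta=0$, the approximation threshold is $2^{\Theta(n)}$ unless $\mathcal P=\mathcal{NP}$. The lower bounds carry over to the robust formulation of [2], which contains MCFPNG as the case of a single demand scenario.

Three questions remain. First, our proof of $\exists\mathbb R$-hardness needs wires that are lossless at small loads, so it does not cover $\beta=0$. Second, for $\beta=u$ it uses an unbounded number of commodities, and we do not know whether two suffice. Third, the exponential lower bound uses $\Theta(n)$ commodities, and the best approximation ratio for a fixed number of commodities is still to be determined.
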